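# Approximation Schemes with a Nearly Optimal Exponent for Probabilistic Explanations of Linear Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider probabilistic explanations of a linear classifier with independent features: one seeks the fewest features whose values, once fixed, preserve the prediction with probability at least $\delta$. For uniformly distributed binary features, an efficient algorithm is known that matches the minimum size and loses only $\varepsilon$ in probability. Non-binary features and general product distributions were left open. We give the first algorithm with this guarantee for arbitrary features and arbitrary product distributions. On inputs of length $n$ it runs in time $2^{\mathrm{poly}(1/\varepsilon)}\,n^{O(\varepsilon^{-1}\ln^3(1/\varepsilon))}$. Under the randomized Exponential Time Hypothesis, the exponent of $n$ is optimal up to logarithmic factors. For binary features we reduce the time to $2^{\mathrm{poly}(1/\varepsilon)}\,\mathrm{poly}(n)$. The method centers the features at a random point, rounds their values using only $\tilde O(1/\varepsilon)$ guessed numbers, and solves a family of budgeted linear maximization problems.

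## 1 Introduction

We consider the problem of explaining one prediction of a linear classifier. The classifier accepts an input $z=(z_1,\dots,z_d)$ when $\sum_i f_i(z_i)\ge\theta$. An explanation of an accepted input is a set of features, written as a vector $x\in\{0,1\}^d$. Its precision is the probability that the input is still accepted after all other features are redrawn independently:

$$\pi(x)=\mathbb P\Big(\sum_{i:x_i=1}f_i(z_i)+\sum_{i:x_i=0}f_i(Z_i)\ge\theta\Big).$$

The goal is to reach a prescribed precision $\delta$ with as few features as possible. Such sets are known as probabilistic sufficient reasons [21, 22] or anchors [20].

For uniform binary features, it suffices to sort the features by weight. In general no such order exists, since a feature may lower the score rarely and by a lot, or often and by a little. The threshold cannot be relaxed either: moving it by an arbitrarily small relative amount may change a precision from $0$ to $1$.

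**Contribution.** We give a polynomial time approximation scheme for this problem under every product distribution, with no loss in the size of the explanation. We also determine the best possible exponent of such a scheme, up to logarithmic factors.

Section 2 states the problem and Section 3 compares our results with earlier ones. Section 4 presents the algorithm and its guarantee. Section 5 implements its main subroutine and treats binary features. Section 6 gives the lower bound, and Section 7 concludes. Complete proofs are in the appendix.

## 2 Probabilistic Explanations

### 2.1 Model

The features $Z_1,\dots,Z_d$ are independent and take values in finite alphabets. The input lists their probabilities, the scores $f_i(\cdot)$, the threshold $\theta$ and an accepted point $z$. All numbers are rational and written in binary, and $n\ge d$ is the input length. After clearing denominators, the scores and $\theta$ are integers. Rejected points are handled by replacing $(f,\theta)$ with $(-f,1-\theta)$.

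We write $|x|=\sum_i x_i$ and $k^\star(\delta)=\min\{|x|:\pi(x)\ge\delta\}$. It is convenient to work with the set $S=\{i:x_i=0\}$ of redrawn features. Define

$$X_i=f_i(Z_i)-f_i(z_i),\qquad T_S=\sum_{i\in S}X_i,\qquad t=\theta-\sum_{i=1}^d f_i(z_i)-\tfrac12 .$$

Then $\pi(x)=\mathbb P(T_S\ge t)$, the $X_i$ are integer valued, and $t$ is a negative half-integer.

### 2.2 Classifiers and Distributions of Interest

**Additive classifiers.** The functions $f_i$ are arbitrary. The model therefore covers linear and logistic classifiers, two-class naive Bayes, generalized additive models and ensembles of decision stumps.

**Real-valued features and unknown distributions.** Sample access to the $X_i$ is enough. By the Dvoretzky–Kiefer–Wolfowitz inequality, $O(d^2\varepsilon^{-2}\ln(2d))$ samples estimate all their laws within Kolmogorov distance $\varepsilon/d$, with probability $0.99$. This distance is subadditive under convolution, so using the empirical laws changes every precision by at most $\varepsilon$.

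### 2.3 Optimization Problems

**Minimum explanation.** Given $\delta\in(0,1]$ and $\varepsilon\in(0,\frac12]$:

$$\text{find } x \text{ such that } |x|\le k^\star(\delta)\ \text{ and }\ \pi(x)\ge\delta-\varepsilon. \tag{$P_1$}$$

**Tail maximization.** Given an integer $m$:

$$\max_S\ \mathbb P(T_S\ge t)\quad\text{subject to } |S|=m. \tag{$P_2$}$$

**Budgeted linear maximization.** Given numbers $a_i$, vectors $b_i$, an integer $s$ and budget vectors $\beta\le\beta'$:

$$\max_{\xi}\ \sum_i a_i\xi_i\quad\text{subject to } \xi_i\in[0,1],\quad \sum_i\xi_i=s,\quad \beta\le\sum_i\xi_ib_i\le\beta'. \tag{$P_3$}$$

We solve $(P_1)$ by approximating $(P_2)$ for every $m$, which we do through many instances of the linear program $(P_3)$.

## 3 Related Work and Contribution

Small probabilistic explanations are hard to compute, and even to approximate, for neural networks [22] and for decision trees [2, 14]. For linear classifiers, the case $\delta=1$ is solved by sorting [4, 17]. For $\delta<1$, Izza et al. [12] compute locally minimal explanations, with no guarantee on their size.

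The closest work is that of Subercaseaux, Arenas and Meel [21]. They solve $(P_1)$ in time $\mathrm{poly}(n,1/\varepsilon)$ for uniform binary features, and leave open non-binary features and general product distributions. Their output has a stronger property, which implies $(P_1)$: it is an exact minimum for some precision close to $\delta$. Our upper bounds concern $(P_1)$, and our lower bound applies to both formulations.

Problem $(P_2)$ is also a stochastic knapsack problem with unit profits [11, 13]. The known schemes for general distributions relax the threshold [5, 16], so they do not control the precision. Without this relaxation, algorithms are known for special families, such as Poisson or Gaussian variables [11, 19]. De [7] treats variables with values in $\{0,1\}$, variables with a common support of constant size, and variables with bounded kurtosis. None of these families contains binary features with arbitrary weights and probabilities.

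We use several existing techniques.

- Anti-concentration is used in [7] to avoid relaxing the threshold.
- The structure of sums that are not anti-concentrated is the subject of Arak's inequalities [1] and of inverse Littlewood–Offord theory [18]. Lemma B.1 is an elementary statement of that kind.
- Compound Poisson approximation is used for subset selection by Li and Yuan [16].
- Cuvelier, Combes and Gourdin [6] maximize a mean plus a standard deviation by solving one budgeted linear maximization for each value of a budget. We do the same with a vector of budgets.
- Enumerating large items and rounding a vertex of a linear program for the others goes back at least to [10].

**Our Main Contribution.** We propose RCR (Randomly Centered Rounding), which solves $(P_1)$ for all additive classifiers and all product distributions. Its analysis rests on a rounding lemma (Lemma B.2) that holds when each feature is centered at a random sample of itself. This lemma gives the exponent $\tilde O(1/\varepsilon)$, which we show to be nearly optimal. Table 1 summarizes the results.

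| Result | Features | Distribution | Time for $(P_1)$ |
|---|---|---|---|
| [21] | binary | uniform | $\mathrm{poly}(n,1/\varepsilon)$ |
| Theorem 5.2 | binary | any product | $2^{\mathrm{poly}(1/\varepsilon)}\,\mathrm{poly}(n)$ |
| Theorem 4.3 | arbitrary | any product | $2^{\mathrm{poly}(1/\varepsilon)}\,n^{O(\varepsilon^{-1}\ln^3(1/\varepsilon))}$ |
| Theorem 6.1 | $O(1)$ values | any product | not $F(\varepsilon)\,n^{\varepsilon^{-1}/\ln^{C}(1/\varepsilon)}$, under ETH |

*Table 1: Complexity of computing explanations.*

## 4 The RCR Algorithm

Throughout, $L\ge2$ is an integer and $\alpha=2^{-L}$ is the working accuracy. The letter $C$ denotes an absolute constant that may change from line to line. Let $\mathcal D$ be the set of all differences $f_i(u)-f_i(v)$, over all features $i$ and all values $u,v$ of feature $i$. Note that $|\mathcal D|\le n^2$.

### 4.1 Dominating Lists

For real random variables $U,V$, write $U\preceq_{s,e}V$ if

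$$\mathbb P(U\ge u+s)\le\mathbb P(V\ge u)+e\quad\text{for all }u\in\mathbb R .$$

The parameters $(s,e)$ add when two such relations are chained. The relation is preserved when an independent variable is added to both sides. Hence the parameters also add under independent sums.

**Definition 4.1 (Dominating list).** Consider numbers $c_i$, independent variables $Y_i$, a scale $\rho>0$ and an integer $M\ge1$. A list of sets is $(\rho,M)$-dominating if, for every $S$ with $\sum_{i\in S}\mathbb E\min(1,Y_i^2/\rho^2)\le M$, it contains a set $S'$ with $|S'|=|S|$ and

$$\sum_{i\in S}(c_i+Y_i)\ \preceq_{C_0\rho L,\ C_0\alpha}\ \sum_{i\in S'}(c_i+Y_i).$$

Here $C_0\ge1$ is an absolute constant, fixed in Appendix C. Section 5 computes such a list when the $Y_i$ take their values in few intervals of length $\rho$.

### 4.2 RCR

**Definition 4.2 (RCR).** The algorithm draws centers $c_1,\dots,c_d$ independently, with $c_i$ distributed as $X_i$. It then enumerates all choices of:

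1. a scale $\rho\in\{\alpha,2\alpha,4\alpha,\dots\}$ with $\rho\le4d(1+\max\mathcal D)$;
2. a union $H$ of at most $2L/\alpha$ intervals $[j\rho,(j+1)\rho)$, $j\in\mathbb Z$, each of which meets $\mathcal D$;
3. a set $A\subset\mathcal D$ of at most $2L/\alpha+2$ breakpoints, containing $\min\mathcal D$ and $\max\mathcal D$;
4. a set $E$ of at most $8L/\alpha$ features.

For $y\in\mathcal D$, let $g(y)=y$ if $y\in H$. Otherwise let $g(y)$ be the largest breakpoint not exceeding $y$. For each choice, RCR sets $Y_i=g(X_i-c_i)$ and computes a $(\rho,8\alpha^{-2})$-dominating list for the features outside $E$. It outputs $E\cup S'$ for every $S'$ in this list.

### 4.3 Analysis of RCR

**Theorem 4.3 (Guarantee of RCR).** *RCR runs in time $2^{\mathrm{poly}(1/\alpha)}n^{O(L/\alpha)}$. For every set $S$, with probability at least $1/4$, it outputs a set $\hat S$ with $|\hat S|=|S|$ and*

$$\mathbb P(T_{\hat S}\ge t)\ge\mathbb P(T_S\ge t)-C\alpha L^2 .$$

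*As a consequence, $(P_1)$ can be solved with probability at least $2/3$ in time*

$$2^{\mathrm{poly}(1/\varepsilon)}\,n^{O(\varepsilon^{-1}\ln^3(1/\varepsilon))}.$$

There is no assumption on the margin, the size of the scores, the number of values per feature or the smallest probability.

### 4.4 Theorem 4.3: Sketch of Proof

We take $\rho$ to be the scale at which two sufficient conditions for the anti-concentration of $T_S$ cease to hold. Since one of them holds at $\rho/2$, moving the threshold by $O(\rho L)$ costs little. Since both fail at $\rho$, the variables $X_i-c_i$ fall in a few short intervals, apart from $O(L)$ exceptions on average. These intervals form $H$.

The exceptional values are rounded down to their quantiles. Rounding feature $i$ changes the prediction only when the other features bring the sum to a particular place. This place depends on $i$, so the losses could add up. With a random center, we may exchange $c_i$ and $X_i$, which expresses all these places through a single running sum. That sum takes only $O(L)$ values on average, and the total loss is $O(\alpha L^2)$. Appendix B gives the proof.

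## 5 Dominating Lists in Polynomial Time

Assume that all $Y_i$ take their values in a common union of $N$ intervals of length $\rho$, and rescale so that $\rho=1$. Write $w_i=\mathbb E\min(1,Y_i^2)$ and $\lfloor y\rfloor_h=h\lfloor y/h\rfloor$. Let $\Gamma_h$ be the set of all values of the variables $\lfloor Y_i\rfloor_h$, so that $|\Gamma_h|\le3N/h$ for $h\le1$. Set

$$h=\alpha/M,\qquad r=|\Gamma_h|+2,\qquad \eta=\min(\alpha/r,\ h^2/2),\qquad K=\lceil M/\eta\rceil .$$

Feature $i$ is *large* if $w_i>\eta$, and *small* otherwise.

**Step 1: large features.** The type of a large feature is the law of $\lfloor Y_i\rfloor_{1/K}$, with each probability rounded down to a multiple of $\alpha/(K|\Gamma_{1/K}|)$. For every multiset of at most $K$ types that can be realized, select within each type the required number of features with the largest $c_i$.

**Step 2: budgeted linear maximization.** For a small feature, let $U_i$ have the law of $Y_i$ given $|Y_i|\le1$. Define $a_i=c_i+\mathbb EU_i$ and

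$$b_i=\Big(\mathrm{Var}\,U_i,\ \big(\mathbb P(|Y_i|>1,\ \lfloor Y_i\rfloor_h=y)\big)_{y\in\Gamma_h}\Big)\in\mathbb R_+^{r-1}.$$

Enumerate all $s\in\{0,\dots,d\}$ and all $\beta\in[0,3M]^{r-1}$ whose entries are multiples of $\alpha/r$. For each pair, set $\beta'=\beta+(\alpha/r)\mathbf 1$ and compute an optimal vertex of $(P_3)$ over the small features, if the program is feasible.

**Step 3: rounding and merging.** The fractional entries of such a vertex sum to an integer $j$. Set to one the $j$ fractional entries with the largest $a_i$, and set the other fractional entries to zero. Output every union of a set obtained in this way with a set from Step 1.

**Theorem 5.1.** *Steps 1–3 compute a $(\rho,M)$-dominating list. The running time is $2^{\mathrm{poly}(N,M,1/\alpha)}$ times a fixed polynomial in the input length.*

The degree of this polynomial does not depend on the accuracy. The exponent in Theorem 4.3 therefore comes only from the enumeration of $H$, $A$ and $E$.

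### 5.1 Binary Features

Among binary features that lower the score with nearly the same probability, it is best to redraw those of smallest weight. This leaves only polylogarithmically many candidates for the breakpoints, and the enumeration becomes cheap.

**Theorem 5.2.** *If every alphabet has two elements, $(P_1)$ can be solved with probability at least $2/3$ in time $2^{\mathrm{poly}(1/\varepsilon)}\,\mathrm{poly}(n)$.*

## 6 Lower Bound

The improvement of Theorem 5.2 does not extend to general features. We write ETH for the Exponential Time Hypothesis.

**Theorem 6.1.** *Assume ETH. There is a constant $C$ such that no deterministic algorithm solves $(P_1)$ for all sufficiently small $\varepsilon$ in time*

$$F(\varepsilon)\,n^{\varepsilon^{-1}/\ln^C(1/\varepsilon)},$$

*for any computable function $F$. This holds even when $f_i(z_i)=z_i$ and each feature takes $O(1)$ integer values. Under randomized ETH, the same holds for randomized algorithms.*

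The reduction encodes a constraint satisfaction problem with $O(k)$ constraints. Each redrawn feature jumps with probability $\Theta(1/k)$, and two jumps cancel exactly when they encode consistent labels. Violating a constant fraction of the constraints then costs $\Omega(1/k)$ in precision.

## 7 Conclusion

Under every product distribution, one can find an explanation no larger than the optimum, with a loss $\varepsilon$ in precision, in polynomial time for each fixed $\varepsilon$. The best exponent is $\tilde\Theta(1/\varepsilon)$ in general, under randomized ETH, and it is constant for binary features. Two questions remain: (i) Can the factor $2^{\mathrm{poly}(1/\varepsilon)}$ be reduced enough to make the algorithms practical? (ii) Which models of dependent features still admit an approximation scheme?

## Appendix A: Classical Inequalities

Let $Q(X,\lambda)=\sup_u\mathbb P(u\le X\le u+\lambda)$. Adding an independent variable to $X$ cannot increase $Q$. We write $\varphi_X$ for the characteristic function of $X$, and $X'$ for an independent copy.

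**Proposition 1** (Esseen [9]; see also [1]). *For every $\lambda>0$:*

1. *$Q(X,\lambda)\le C\lambda\int_{|s|\le1/\lambda}|\varphi_X(s)|\,ds$.*
2. *If $\varphi_X\ge0$, then $\lambda\int_{|s|\le1/\lambda}\varphi_X(s)\,ds\le C\,Q(X,\lambda)$.*
3. *For independent $X_i$, $\ Q(\sum_iX_i,\lambda)\le C\big(\sum_i\mathbb E\min(1,(X_i-X_i')^2/\lambda^2)\big)^{-1/2}$.*

**Proposition 2** (Le Cam [15]). *Let $J_i$ be independent, with $p_i=\mathbb P(J_i\ne0)$. Then $\sum_iJ_i$ is within total variation distance $\sum_ip_i^2$ of the compound Poisson law with intensity $\sum_i\mathbb P(J_i\in\cdot\,,J_i\neq0)$.*

**Proposition 3** (Zaitsev [23], Theorem 1.1, applied to half-lines). *Let $U$ be a sum of independent centered variables bounded by $\tau$ in absolute value. Let $V$ be a centered Gaussian with the same variance. For every $s>0$ we have $U\preceq_{s,e}V$ and $V\preceq_{s,e}U$, where $e=C\exp(-s/(C\tau))$.*

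## Appendix B: Proof of Theorem 4.3

Fix $S$, and define the symmetric measure $\nu=\sum_{i\in S}\mathbb P(X_i-X_i'\in\cdot)$.

### Choice of the scale

**Lemma B.1.** *Some pair $(\rho,H)$ enumerated by RCR satisfies:*

- *(a) $\mathbb P(t\le T_S<t+v\rho)\le C\alpha v$ for all $v\ge1$;*
- *(b) $\int\min(1,y^2/\rho^2)\,d\nu(y)\le\alpha^{-2}$;*
- *(c) $\nu(\mathbb R\setminus H)\le2L$.*

*Proof.* For $\lambda>0$, let $I_j^\lambda=[j\lambda,(j+1)\lambda)$. Say that $\lambda$ is *spread* if

$$\int\min(1,y^2/\lambda^2)\,d\nu(y)>\alpha^{-2}\qquad\text{or}\qquad\sum_j\min\big(\alpha,\nu(I_j^\lambda)\big)>2L .$$

We first show that $Q(T_S,\lambda)\le C\alpha$ when $\lambda$ is spread. Under the first condition this is Proposition 1.3.

Suppose the second condition holds, and let $\Pi$ be compound Poisson with intensity $\nu/2$. Since $u\le e^{-(1-u^2)/2}$ for $u\ge0$,

$$|\varphi_{T_S}(s)|\le\exp\Big(-\frac12\int(1-\cos sy)\,d\nu(y)\Big)=\varphi_\Pi(s).$$

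Propositions 1.1 and 1.2 give $Q(T_S,\lambda)\le C\,Q(\Pi,\lambda)$. By the second condition there is a measure $\nu'\le\nu$ of total mass $2L$ with $\nu'(I_j^\lambda)\le\alpha$ for all $j$. So $\Pi$ has an independent summand that is compound Poisson with intensity $\nu'/2$. This summand has no jump with probability $e^{-L}$. Otherwise its first jump has law $\nu'/(2L)$, which gives mass at most $\alpha/L$ to any interval of length $\lambda$. Conditioning on everything else, $Q(\Pi,\lambda)\le e^{-L}+\alpha/L\le2\alpha$.

No $\lambda\ge2d(1+\max\mathcal D)$ is spread. Let $\rho$ be the smallest scale in $\{\alpha,2\alpha,\dots\}$ that is not spread, and let $H$ be the union of the $I_j^\rho$ with $\nu(I^\rho_j)>\alpha$. There are at most $2L/\alpha$ such intervals, each meets $\mathcal D$, and (b) and (c) hold.

If $\rho>\alpha$, then $\rho/2$ is spread, and (a) follows by covering $[t,t+v\rho)$ with at most $3v$ intervals of length $\rho/2$. If $\rho=\alpha$, recall that $T_S$ is an integer and $t$ is a half-integer. The probability in (a) is zero when $v\alpha\le1/2$, and it is at most $1\le2v\alpha$ otherwise. ∎

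### Rounding around a random center

A *gap* is an open interval between consecutive breakpoints. Start with a breakpoint at $\min\mathcal D$ and sweep $\mathcal D$ from left to right. Place a breakpoint whenever the $\nu$-mass outside $H$ met since the last breakpoint exceeds $\alpha$, and finish with $\max\mathcal D$. By (c) this gives $|A|\le2L/\alpha+2$, and

$$\nu(\kappa\setminus H)\le\alpha\quad\text{for every gap }\kappa. \tag{1}$$

The objects $\rho,H,A$ do not depend on the centers. Define

$$q_i(y)=\mathbb P(X_i-y\notin H),\qquad E=\{i\in S:q_i(c_i)>\alpha\}.$$

Let $W_i=X_i$ for $i\in E$, and $W_i=c_i+g(X_i-c_i)$ for $i\in S\setminus E$. Then $W_i\le X_i$, and $W_i$ is a function of $(X_i,c_i)$ alone.

**Lemma B.2.** *For every $u\in\mathbb R$, with the probability taken over both $X$ and $c$,*

$$\mathbb P\Big(\sum_{i\in S}W_i<u\le T_S\Big)\le C\alpha L^2 .$$

*Proof.* Number the elements of $S$ as $1,\dots,m$, and let $R_i=\sum_{j<i}W_j+\sum_{j>i}X_j$. Since $R_{i+1}+X_{i+1}=R_i+W_i$, the event in the lemma is the union of the events

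$$B_i=\{R_i+W_i<u\le R_i+X_i\}.$$

For a gap $\kappa$, define

$$\ell_i(\kappa,y)=\mathbf 1\{q_i(y)\le\alpha\}\ \mathbb P(X_i-y\in\kappa\setminus H)\ \in[0,\alpha].$$

Let $\kappa(v)$ be the gap containing $v$. If there is none, we read $\ell_i(\kappa(v),\cdot)$ as zero.

On $B_i$ we have $W_i<X_i$. Hence $q_i(c_i)\le\alpha$, and $X_i-c_i\in\kappa\setminus H$ for a gap $\kappa$ whose left end is $g(X_i-c_i)$. Moreover,

$$g(X_i-c_i)<u-R_i-c_i\le X_i-c_i,$$

so $\kappa=\kappa(u-R_i-c_i)$. The variables $R_i,c_i,X_i$ are independent, and $c_i$ has the law of $X_i$. Therefore

$$\mathbb P(B_i)\le\mathbb E\,\ell_i\big(\kappa(u-R_i-c_i),c_i\big)=\mathbb E\,\ell_i\big(\kappa(u-R_i-X_i),X_i\big).$$

The sequence $(R_i+X_i)_i$ changes only after an index with $W_i\neq X_i$. It thus takes at most $1+N_0$ values, where $N_0=|\{i:W_i\ne X_i\}|$. Grouping the indices by this value gives

$$\sum_i\mathbb P(B_i)\le\mathbb E[(1+N_0)\Lambda],\qquad\text{where }\Lambda=\max_\kappa\sum_i\ell_i(\kappa,X_i).$$

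The variable $N_0$ is a sum of independent indicators, with mean at most $2L$ by (c). So $\mathbb E(1+N_0)^2\le CL^2$.

For a fixed gap, the variables $\ell_i(\kappa,X_i)/\alpha$ are independent and lie in $[0,1]$. By (1), their means sum to at most $1$. Hence $\mathbb E\exp(\sum_i\ell_i(\kappa,X_i)/\alpha)\le e^{e-1}$, and a union bound gives $\mathbb P(\Lambda\ge\alpha v)\le|A|e^{2-v}$. Since $\ln|A|\le CL$, we obtain $\mathbb E\Lambda^2\le C\alpha^2L^2$. The Cauchy–Schwarz inequality completes the proof. ∎

### Complete guarantee

Set $u=t+C_0\rho L$. By (c), $\sum_{i\in S}\mathbb E\,q_i(c_i)\le2L$, so $\mathbb E|E|\le2L/\alpha$. We also have

$$\min(1,g(y)^2/\rho^2)\le\min(1,y^2/\rho^2)+\mathbf 1\{y\notin H\},$$

and the $\nu$-integral of the right side is at most $\alpha^{-2}+2L\le2\alpha^{-2}$. We apply Markov's inequality to these two bounds and to Lemma B.2, each with failure probability $1/4$. With probability at least $1/4$, the centers satisfy all of

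$$|E|\le\frac{8L}\alpha,\qquad\sum_{i\in S\setminus E}\mathbb E\big[\min(1,Y_i^2/\rho^2)\mid c\big]\le\frac8{\alpha^2},\qquad\mathbb P\Big(\sum_{i\in S}W_i<u\le T_S\ \Big|\ c\Big)\le C\alpha L^2 .$$

Fix such centers. RCR then enumerates $(\rho,H,A,E)$. Let $S'$ be the member of the dominating list that corresponds to $S\setminus E$, and let $\hat S=E\cup S'$. Then $|\hat S|=|S|$ and

$$\begin{aligned}
\mathbb P(T_{\hat S}\ge t)&\ge\mathbb P\Big(T_E+\sum_{i\in S'}(c_i+Y_i)\ge t\Big)\\
&\ge\mathbb P\Big(\sum_{i\in S}W_i\ge u\Big)-C_0\alpha\\
&\ge\mathbb P(T_S\ge u)-C\alpha L^2\\
&\ge\mathbb P(T_S\ge t)-C\alpha L^2 .
\end{aligned}$$

The four lines use, in order, $g(y)\le y$, Definition 4.1, the choice of the centers, and Lemma B.1(a).

There are $n^{O(L/\alpha)}$ choices of $(\rho,H,A,E)$. The $Y_i$ take their values in $H\cup A$, so Theorem 5.1 applies with $N\le4L/\alpha+2$. This gives the running time.

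### Solving $(P_1)$

Choose the smallest $L\ge2$ with $C\alpha L^2\le\varepsilon/2$, so that $L/\alpha=O(\varepsilon^{-1}\ln^3(1/\varepsilon))$. Run RCR eight times and add the empty set to the outputs. By sampling, estimate $\mathbb P(T_{\hat S}\ge t)$ within $\varepsilon/4$ for all outputs at once, with failure probability at most $1/10$. Return the complement of a largest output whose estimate is at least $\delta-3\varepsilon/4$.

When the estimates are accurate, the returned explanation has precision at least $\delta-\varepsilon$. Now let $S$ be the complement of a minimum explanation of precision at least $\delta$. Except with probability $(3/4)^8$, some output has size $|S|$ and value at least $\delta-\varepsilon/2$, and accurate estimates accept it. The returned explanation then has size at most $k^\star(\delta)$. The total failure probability is below $1/3$. ∎

## Appendix C: Proof of Theorem 5.1

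Both $r$ and $K$ are polynomial in $(N,M,1/\alpha)$. The numbers of types, of multisets of types and of budgets are therefore $2^{\mathrm{poly}(N,M,1/\alpha)}$, which gives the running time. Now fix $S$ with $\sum_{i\in S}w_i\le M$.

**Large features.** The set $B$ of large features of $S$ has at most $K$ elements. Step 1 produces a set $B'$ with the same multiset of types and with $\sum_{B'}c_i\ge\sum_Bc_i$. Rounding down to multiples of $1/K$ lowers $\sum_BY_i$ by at most $1$, and it cannot raise $\sum_{B'}Y_i$. Two rounded variables of the same type are within total variation distance $\alpha/K$. Hence

$$\sum_{i\in B}(c_i+Y_i)\preceq_{1,\alpha}\sum_{i\in B'}(c_i+Y_i). \tag{2}$$

**A model for the small features.** For a small feature, let $p_i=\mathbb P(|Y_i|>1)$. Then $p_i\le w_i\le\eta\le1/2$, so $\mathbb EU_i^2\le2w_i$ and $\|b_i\|_1\le3w_i$.

For a set $V$ of small features, write $a(V)=\sum_Va_i$ and $b(V)=\sum_Vb_i$. Let $\Psi(V)$ be the sum of three independent terms:

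- the constant $a(V)$;
- a centered Gaussian whose variance is the first entry of $b(V)$;
- a compound Poisson variable whose intensity on $\Gamma_h$ is given by the other entries of $b(V)$.

We claim that, if $\|b(V)\|_1\le4M$, then

$$\sum_{i\in V}(c_i+Y_i)\preceq_{CL,C\alpha}\Psi(V)\qquad\text{and}\qquad\Psi(V)\preceq_{CL,C\alpha}\sum_{i\in V}(c_i+Y_i). \tag{3}$$

Let $J_i$ have the law of $Y_i\mathbf 1\{|Y_i|>1\}$, with all the $J_i$ and $U_i$ independent. Then $J_i+U_i\mathbf 1\{J_i=0\}$ has the law of $Y_i$. Since $\mathbb E|U_i|\le\sqrt{2\eta}\le h$,

$$\mathbb E\Big|\sum_{i\in V}\big(J_i+U_i\mathbf 1\{J_i=0\}\big)-\sum_{i\in V}\big(\lfloor J_i\rfloor_h+U_i\big)\Big|\le2h\sum_{i\in V}p_i\le8\alpha .$$

So the two sums differ by more than $1$ with probability at most $8\alpha$. Proposition 2 replaces $\sum_V\lfloor J_i\rfloor_h$ by the compound Poisson term, with error $\sum_Vp_i^2\le4M\eta\le\alpha$. Proposition 3, with $\tau=2$, replaces $\sum_V(U_i-\mathbb EU_i)$ by the Gaussian term, with shift $CL$ and error $\alpha$. Each replacement holds in both directions, which proves (3).

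**The linear program.** Let $V$ be the set of small features of $S$, so that $\|b(V)\|_1\le3M$. Take $s=|V|$, and let $\beta$ be $b(V)$ rounded down to multiples of $\alpha/r$. The indicator vector of $V$ is feasible for this instance of $(P_3)$.

Apart from the bounds $0\le\xi_i\le1$, the constraints involve $r$ linear forms. A vertex therefore has at most $r$ fractional entries. Step 3 preserves their sum and does not decrease the objective. It returns a set $V'$ with

$$|V'|=|V|,\qquad a(V')\ge a(V),\qquad\|b(V')-b(V)\|_1\le\alpha+3\eta r\le4\alpha .$$

In particular $\|b(V')\|_1\le4M$, so (3) applies to both $V$ and $V'$.

The compound Poisson terms of $\Psi(V)$ and $\Psi(V')$ are within total variation distance $4\alpha$. Their Gaussian terms can be coupled so that the difference has variance at most $4\alpha$. By Chebyshev's inequality, $\Psi(V)\preceq_{1,8\alpha}\Psi(V')$.

Chaining this with (3) and adding (2) shows that $S'=B'\cup V'$ satisfies Definition 4.1, for an absolute constant $C_0$. ∎

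## Appendix D: Proof of Theorem 5.2

We construct a list that contains, for every $m$, a solution of $(P_2)$ within $C\alpha L$ of the optimum. The estimation step at the end of Appendix B then solves $(P_1)$.

Each $X_i$ takes at most one nonzero value. In this appendix, let $E$ be the set of features with $X_i\ge0$ almost surely. If $|E|\ge m$, any $m$ of them achieve the value $1$, since $t<0$. Otherwise, $X_i\le0$ for $i\notin E$, so an exchange shows that some optimal set has the form $E\cup S$ with $S\cap E=\emptyset$.

For $i\notin E$, the variable $X_i$ equals $-\sigma_i<0$ with some probability $p_i$, and $0$ otherwise. Let $c_i$ be a most likely value of $X_i$, and let $v_i=\min(p_i,1-p_i)$. Then $X_i-c_i$ equals some $y_i\in\{-\sigma_i,\sigma_i\}$ with probability $v_i$, and $0$ otherwise.

Take $\rho$ from Lemma B.1, applied to $E\cup S$. The algorithm enumerates this scale. Since $\mathbb P(X_i\ne X_i')\ge v_i$, part (b) gives $\sum_Sv_i\min(1,\sigma_i^2/\rho^2)\le\alpha^{-2}$. Call a feature $i\notin E$ *long* if $\sigma_i>\rho$.

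**Sorting within classes.** Put two long features in the same class if their $y_i$ have the same sign and one of the following holds:

- both have $v_i\le\alpha/d$;
- both have $v_i>\alpha/d$, with the same value of $\lfloor\log_{1+\alpha^3}v_i\rfloor$.

There are at most $J=O(\alpha^{-3}\ln(d/\alpha))$ classes. Sort each class by increasing $\sigma_i$. Obtain $S_1$ from $S$ by replacing its members in each class with the same number of first members of that class.

Match old and new members in order. Each $i$ is matched to some $i'$ with $\sigma_{i'}\le\sigma_i$ and $|p_i-p_{i'}|=|v_i-v_{i'}|\le\alpha^3v_i+\alpha/d$. These differences sum to at most $2\alpha$. Coupling the matched features gives

$$T_S\preceq_{0,2\alpha}T_{S_1},\qquad\sum_{i\in S_1}v_i\min(1,\sigma_i^2/\rho^2)\le2\alpha^{-2}. \tag{4}$$

**Few candidates for the breakpoints.** Along each sorted class, let $s_j$ be the sum of the first $j$ values $v_i$. Mark the $j$-th member if $s_j\le2\alpha^{-2}$ and $\lfloor Js_j/\alpha^3\rfloor>\lfloor Js_{j-1}/\alpha^3\rfloor$. Let $\mathcal D'$ consist of $\min\mathcal D$, $\max\mathcal D$ and the $y_i$ of the marked features. Given $\rho$, this set does not depend on $S$, and $|\mathcal D'|\le2\alpha^{-5}J^2+2$.

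Let $\mu$ be the measure that puts mass $v_i$ at $y_i$ for each long $i\in S_1$. Consider an open interval that avoids $\mathcal D'$. In each class, the members of $S_1$ with $y_i$ in this interval are consecutive and unmarked, so their mass is at most $\alpha^3/J$. The interval therefore has $\mu$-mass at most $\alpha^3$.

Start with a breakpoint at $\min\mathcal D$. After a breakpoint $y$, take as the next one the first $y'\in\mathcal D'$ with $\mu((y,y'])>\alpha^3$, or $\max\mathcal D$ if there is none. This gives $A\subset\mathcal D'$ with $|A|\le2\alpha^{-5}+2$, and $\mu(\kappa)\le2\alpha^3$ for every gap $\kappa$.

The algorithm enumerates all subsets of $\mathcal D'$ of at most this size. Since $(\ln d)^j\le j!\,d$ for every $j$, there are at most $2^{\mathrm{poly}(1/\alpha)}d$ of them.

**Rounding.** For a long feature, obtain $Y_i$ from $X_i-c_i$ by rounding the value $y_i$ down to $A$ and leaving the value $0$ unchanged. For the other features outside $E$, let $Y_i=X_i-c_i$. Set $W_i=c_i+Y_i$ outside $E$, and $W_i=X_i$ on $E$.

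Let $u=t+C_0\rho L$, and define $R_i$, $B_i$ and $N_0$ for the set $E\cup S_1$ as in Lemma B.2. The event $B_i$ is empty unless $i$ is long and $y_i$ lies in a gap. In that case,

$$\mathbb P(B_i)\le v_i\,\mathbb P\big(u-R_i-c_i\in\kappa(y_i)\big)\le2v_i\,\mathbb P\big(u-R_i-X_i\in\kappa(y_i)\big),$$

because $X_i=c_i$ with probability at least $1/2$, independently of $R_i$. We group the indices by the value of $R_i+X_i$, as before, and use $\mathbb EN_0\le2\alpha^{-2}$:

$$\sum_i\mathbb P(B_i)\le4\alpha^3\,\mathbb E(1+N_0)\le12\alpha. \tag{5}$$

The $Y_i$ take their values in $[-\rho,\rho]\cup A$. We apply Theorem 5.1 with $N=|A|+2$ and $M=2\alpha^{-2}$, and let $S'$ correspond to $S_1$. Then $W_i\le X_i$, Definition 4.1, (5), (4) and Lemma B.1(a) give

$$\mathbb P(T_{E\cup S'}\ge t)\ge\mathbb P(T_{E\cup S_1}\ge u)-C\alpha\ge\mathbb P(T_{E\cup S}\ge t)-C\alpha L .$$

The total time is $2^{\mathrm{poly}(1/\alpha)}\mathrm{poly}(n)$. ∎

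## Appendix E: Proof of Theorem 6.1

A 2-CSP consists of a graph, a label set $\{1,\dots,s\}$, and a set of allowed label pairs for each edge.

**Proposition 4** (Bafna, Karthik and Minzer [3]). *Under ETH there is a constant $C'$ such that, for every computable $F$, no algorithm running in time $F(k)\,s^{k/\ln^{C'}k}$ solves the following problem. Given a 2-CSP with $k$ vertices and $O(k)$ edges, decide whether it is satisfiable or every labeling violates at least half of the edges.*

This is proved by a reduction from 3-SAT, so it also holds for randomized algorithms under randomized ETH.

We apply the standard expander-based degree reduction [8], which keeps the label set and multiplies the size by a constant. We may then assume that the graph has maximum degree at most $\Delta$, no loops and no isolated vertices. In the negative case, every labeling violates at least a fraction $\zeta$ of the edges. Here $\Delta\ge2$ and $\zeta\in(0,1]$ are absolute rational constants. We may also assume that every edge has an allowed pair.

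**Construction.** A *group* is a vertex or an edge, and a *port* is a pair formed by an edge and one of its ends. Each port belongs to two groups, and group $g$ has $\Delta_g\le\Delta$ ports. Let $G$ be the number of groups and $R$ the number of ports, so that $2G/3\le R\le2G$ and $G=O(k)$.

A vertex group has one feature for each label, and this feature carries that label on all ports of the group. An edge group has one feature for each allowed pair, and this feature carries the two labels on the corresponding ports.

Assign distinct powers $(4Gs)^j$, $j\ge1$, to the ports and groups, and denote them by $B_\tau$ and $B_g$. Set

$$p=\frac{\zeta}{128\Delta G},\qquad r_g=4\Delta-\Delta_g,\qquad q=1-8\Delta p .$$

A feature of group $g$ takes the following values:

- for each of its ports $\tau$, with label $\ell$, the values $B_\tau+\ell$ and $-B_\tau-\ell$, with probability $p$ each;
- the values $B_g-1$ and $-B_g-1$, with probability $r_gp$ each;
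- the value $0$, with the remaining probability $q$.

A nonzero value is called a *jump*. Let $\omega$ be an integer larger than $d$ times every absolute value above. The point to explain is $z=(\omega,\dots,\omega)$, and the classifier accepts when the sum of the features is at least $(d-G)\omega$. The input length is $(ks)^{O(1)}$.

An explanation with fewer than $d-G$ features has precision $0$. An explanation with $d-G$ features redraws a set $S$ of size $G$, and its precision is $\pi=\mathbb P(\sum_SZ_i\ge0)$.

**Expansion of the precision.** Let $m_g$ be the number of features of $S$ in group $g$, and let $\Theta=\sum_g\binom{m_g}2$. For a port with groups $g,g'$, the inequality $m^2\le1+3\binom m2$ for integers $m\ge0$ gives

$$\binom{m_g+m_{g'}}2\le1+3\binom{m_g}2+3\binom{m_{g'}}2. \tag{6}$$

Let $a(S)$ be the number of unordered pairs of features of $S$ that carry equal labels on a port, summed over all ports.

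Split $\sum_SZ_i$ into a main part, made of the terms $\pm B_\tau$ and $\pm B_g$, and a remainder of absolute value at most $Gs$. The main part has a symmetric law and is a multiple of $4Gs$, so it determines the sign unless it vanishes. It vanishes only if every jump is paired with an opposite jump at the same port or group. Call this event a *tie*. Then

$$\pi=\frac12+\frac12\,\mathbb P\Big(\text{tie},\sum_SZ_i\ge0\Big)-\frac12\,\mathbb P\Big(\text{tie},\sum_SZ_i<0\Big).$$

We sort the ties by their number of jumps.

- The outcome with no jump contributes $q^G/2$, and a single jump is never a tie.
- Two opposite jumps at a port contribute $q^{G-2}p^2$ if the labels are equal. If the labels differ, the two sign patterns give opposite sums and contribute zero in total.
- Two opposite jumps at a group $g$ have sum $-2$, and contribute $-q^{G-2}r_g^2p^2$.
- A tie with more jumps contains an opposite pair and a third jump. By (6), the expected number of opposite pairs is at most $2p^2(R+3\Delta\Theta+16\Delta^2\Theta)$. Given such a pair, a third feature jumps with probability at most $8\Delta pG=\zeta/16$.

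Therefore

$$\Big|\pi-\frac{1+q^G}2-q^{G-2}p^2\Big(a(S)-\sum_gr_g^2\binom{m_g}2\Big)\Big|\le\frac{\zeta p^2}{16}\big(R+19\Delta^2\Theta\big). \tag{7}$$

Define $\delta_0=(1+q^G)/2+q^{G-2}p^2R$ and $\varepsilon_0=\zeta p^2R/16$. Then $\varepsilon_0\ge\gamma/k$ for an absolute constant $\gamma>0$.

**Satisfiable instances.** Select in each group the feature given by a satisfying labeling. Then $\Theta=0$ and $a(S)=R$, so (7) gives $\pi\ge\delta_0-\varepsilon_0$.

**Negative instances.** Take any $S$ of size $G$. Label each vertex with $m_g=1$ by its selected feature, and label the other vertices arbitrarily. Call a port *good* if both of its groups have exactly one selected feature and their labels agree on it. An edge with two good ports is satisfied, so at most $R(1-\zeta/2)$ ports are good.

A port that is not good contributes to $a(S)$ only if one of its groups has $m_g\ge2$. By (6), it then contributes at most $4\binom{m_g}2+4\binom{m_{g'}}2$. Hence $a(S)\le R(1-\zeta/2)+4\Delta\Theta$. Since $r_g^2\ge9\Delta^2$ and $q^{G-2}\ge1/2$, inequality (7) gives

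$$\pi\le\delta_0-\frac{p^2}2\Big(\frac{\zeta R}2+5\Delta^2\Theta\Big)+\frac{\zeta p^2}{16}\big(R+19\Delta^2\Theta\big)\le\delta_0-3\varepsilon_0 .$$

**Conclusion.** Solve $(P_1)$ with $\delta=\delta_0-\varepsilon_0$ and $\varepsilon=\gamma/k$. The output has at most $d-G$ features if and only if the instance is satisfiable. An algorithm as in Theorem 6.1, with $C=C'+1$, would therefore decide the instance in time $F_1(k)\,s^{O(k/\ln^{C'+1}k)}$ for a computable $F_1$. This contradicts Proposition 4. ∎

The value $\omega$ has probability zero in this construction, but this is not essential. Giving it probability $\varepsilon_0/(4d)$ changes each precision by at most $\varepsilon_0/4$, and the argument goes through with $\delta$ lowered by $\varepsilon_0/4$.

## References

[1] T. V. Arak and A. Yu. Zaitsev. Uniform limit theorems for sums of independent random variables. *Proc. Steklov Inst. Math.*, 174, 1988.

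[2] M. Arenas, P. Barceló, M. Romero and B. Subercaseaux. On computing probabilistic explanations for decision trees. In *Proc. of NeurIPS*, 2022.

[3] M. Bafna, Karthik C. S. and D. Minzer. Near optimal constant inapproximability under ETH for fundamental problems in parameterized complexity. In *Proc. of STOC*, 2025.

[4] P. Barceló, M. Monet, J. Pérez and B. Subercaseaux. Model interpretability through the lens of computational complexity. In *Proc. of NeurIPS*, 2020.

[5] A. Bhalgat, A. Goel and S. Khanna. Improved approximation results for stochastic knapsack problems. In *Proc. of SODA*, 2011.

[6] T. Cuvelier, R. Combes and E. Gourdin. Statistically efficient, polynomial time algorithms for combinatorial semi bandits. arXiv:2002.07258, 2020.

[7] A. De. Boolean function analysis meets stochastic optimization: an approximation scheme for stochastic knapsack. In *Proc. of SODA*, 2018.

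[8] I. Dinur. The PCP theorem by gap amplification. *Journal of the ACM*, 54(3), 2007.

[9] C. G. Esseen. On the concentration function of a sum of independent random variables. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 9, 1968.

[10] A. M. Frieze and M. R. B. Clarke. Approximation algorithms for the m-dimensional 0–1 knapsack problem: worst-case and probabilistic analyses. *European Journal of Operational Research*, 15, 1984.

[11] A. Goel and P. Indyk. Stochastic load balancing and related problems. In *Proc. of FOCS*, 1999.

[12] Y. Izza, X. Huang, A. Ignatiev, N. Narodytska, M. Cooper and J. Marques-Silva. On computing probabilistic abductive explanations. *International Journal of Approximate Reasoning*, 159, 2023.

[13] J. Kleinberg, Y. Rabani and É. Tardos. Allocating bandwidth for bursty connections. *SIAM Journal on Computing*, 30(1), 2000.

[14] A. Kozachinskiy. Inapproximability of sufficient reasons for decision trees. arXiv:2304.02781, 2023.

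[15] L. Le Cam. An approximation theorem for the Poisson binomial distribution. *Pacific Journal of Mathematics*, 10, 1960.

[16] J. Li and W. Yuan. Stochastic combinatorial optimization via Poisson approximation. In *Proc. of STOC*, 2013.

[17] J. Marques-Silva, T. Gerspacher, M. Cooper, A. Ignatiev and N. Narodytska. Explaining naive Bayes and other linear classifiers with polynomial time and delay. In *Proc. of NeurIPS*, 2020.

[18] H. Nguyen and V. Vu. Optimal inverse Littlewood–Offord theorems. *Advances in Mathematics*, 226, 2011.

[19] E. Nikolova, J. Kelner, M. Brand and M. Mitzenmacher. Stochastic shortest paths via quasi-convex maximization. In *Proc. of ESA*, 2006.

[20] M. T. Ribeiro, S. Singh and C. Guestrin. Anchors: high-precision model-agnostic explanations. In *Proc. of AAAI*, 2018.

[21] B. Subercaseaux, M. Arenas and K. S. Meel. Probabilistic explanations for linear models. In *Proc. of AAAI*, 2025. arXiv:2501.00154.

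[22] S. Wäldchen, J. Macdonald, S. Hauch and G. Kutyniok. The computational complexity of understanding binary classifier decisions. *Journal of Artificial Intelligence Research*, 70, 2021.

[23] A. Yu. Zaitsev. On the Gaussian approximation of convolutions under multidimensional analogues of S. N. Bernstein's inequality conditions. *Probability Theory and Related Fields*, 74, 1987.
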